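\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\bibpunct[, ]{(}{)}{,}{a}{}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\renewcommand{\thelemma}{EC.\arabic{lemma}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\dF}{d_{\mathcal F}}
\newcommand{\AF}{A_{\mathcal F}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{From Chaining to Absorption:\\ Short Proofs for Bayesian Contextual Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
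\maketitle

\begin{abstract}
Bayesian contextual optimization weights predictive models by the cost of the decisions they induce. Its main guarantee, due to Xie, Abdin, and Fang, is that the resulting Gibbs posterior concentrates exponentially on models of small excess risk. The guarantee holds at every temperature, and its sample-size requirement has no logarithmic factor in the accuracy. The existing proof invokes a chaining-based maximal inequality and McDiarmid's inequality. We give a self-contained proof of the full statement, with explicit constants, that uses neither. One cover and one application of Cauchy--Schwarz show that a finite quantity $K$ satisfies $K\le C\sqrt K$, and this yields the complexity term and the confidence term together. We also prove their second theorem, an excess risk bound, by a short deterministic argument. That bound holds for every posterior and every dataset, with all of its statistical error terms removed.
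\end{abstract}

\noindent\textbf{Keywords:} Contextual Stochastic Optimization; Gibbs Posterior; Posterior Concentration; Covering Numbers; Absorption

\section{Introduction}\label{sec:1}
In contextual stochastic optimization, a decision is made after a context is observed and before an uncertain outcome is revealed. \citet{XAF} approach this problem by placing a Gibbs posterior on a class of predictive models, with empirical decision cost in the role of the negative log-likelihood. Decisions are then optimized against the posterior mixture of the models. Their main theorem bounds the posterior mass of the models with excess risk at least $\varepsilon$ by an explicit multiple of $e^{-\lambda n\varepsilon/2}$. Here $\lambda>0$ is an arbitrary inverse temperature, and the sample size $n$ need only be of order $\varepsilon^{-2}$ times the complexity of the class.

The two familiar elementary routes do not reach this statement. Averaging a pointwise exponential bound over the prior requires a small $\lambda$. A union bound over a single net adds a factor $\log(1/\varepsilon)$ to the sample size. In fact, the theorem contains the logarithm-free sample complexity of empirical risk minimization (Remark~\ref{rem:erm}). The original proof delegates this difficulty to \citet[Theorem~2.14.1]{vdVW}, which is proved by symmetrization, an Orlicz-norm bound for finite maxima, and chaining. It then estimates an entropy integral, and passes from expectation to high probability by the martingale inequality of \citet{McD}.

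This paper makes two contributions.
\begin{itemize}
\item We prove the concentration theorem at full strength (Theorem~\ref{thm:1}) from the inequalities of Jensen, Cauchy--Schwarz, and Markov, together with $\cosh u\le e^{u^2/2}$. The symmetrization and the final comparison of posterior weights are retained. One short lemma replaces the finite maximal inequality, the chaining construction, the entropy integral, and the concentration inequality. No sequence of approximations is built and no series is summed.

\item We prove a deterministic strengthening of their excess risk theorem (Theorem~\ref{thm:2}). The original argument combines a Wasserstein comparison with a PAC-Bayes bound, the variational characterization of the Gibbs posterior, and Hoeffding's inequality. We show that the comparison alone suffices.
\end{itemize}

\subsection{Related Literature}
Three lines of work bear on our argument: (i) concentration of Gibbs posteriors, (ii) uniform deviation bounds, and (iii) self-improving inequalities.

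Gibbs posteriors were studied by \citet{Zhang} and \citet{JT}, and were justified as belief updates by \citet{BHW}. \citet{SM} obtain concentration rates by applying Fubini's theorem to the numerator of the posterior. Their method needs no entropy condition, but it is designed for sufficiently small learning rates, whereas Theorem~\ref{thm:1} allows all of them.

Symmetrization by a second sample goes back to \citet{VC}. The logarithmic factor in their bound was removed through chaining and covering estimates \citep{Dudley,Talagrand,Haussler}. \citet{AHMW} recount this history, and their recent sharp bound for real-valued classes also proceeds by chaining and McDiarmid's inequality. \citet{Portier} avoids entropy integrals and concentration inequalities by symmetrizing exponential moments, a standard device that we use too. His bounds involve the shatter coefficient, and so keep a logarithmic factor. The result closest to our Lemma~\ref{lem:1} is Theorem~2.2 of \citet{GS}. It bounds the log-exponential moment of a supremum using a series $\sum_k 2^{-k}\log N_k$ of entropies at dyadic radii. Up to constants, the inequality in our lemma is known; our contribution is its proof.

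That proof borrows a device from elliptic regularity theory. One takes a weighted supremum over all balls, bounds it in terms of itself, and absorbs it into the left-hand side \citep{Simon}. For random processes, the contraction principle of \citet{vH} bounds a chaining functional in terms of itself, by constructing sequences of partitions. We apply absorption directly to an exponential moment. We are not aware of an earlier proof in this form.

Section~\ref{sec:2} fixes the notation, Section~\ref{sec:3} states and discusses the two theorems, and Section~\ref{sec:4} closes. Complete proofs follow in the e-companion.

\section{Preliminaries}\label{sec:2}

\subsection{Contextual Stochastic Optimization}
We work in the setting of \citet{XAF}. A context--outcome pair $(X,Y)$ has law $\P$ on a product $\mathcal X\times\mathcal Y$ of Euclidean Borel sets. A decision $z\in\mathcal Z$ costs $c(z;y)$ when the outcome is $y$. For a law $Q$ on $\mathcal Y$, write $V(z,Q)=\int c(z;y)\,Q(\mathrm dy)$. Laws on $\mathcal Y$ are taken to have finite first moments, and $\W_1$ is the 1-Wasserstein distance.

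Each parameter $\theta\in\Theta\subset\R^d$ specifies a predictive law $m(x;\theta)$ on $\mathcal Y$ and a policy $\pi_\theta(x)$ that minimizes $V(\cdot,m(x;\theta))$. Minimizers are selected measurably, so that the loss $\ell_\theta(x,y)=c(\pi_\theta(x);y)$ is jointly measurable. Given observations $S_i=(X_i,Y_i)$, $1\le i\le n$, put
\[
R(\theta)=\E_\P[\ell_\theta(X,Y)],\qquad
R_n(\theta)=\frac1n\sum_{i=1}^n\ell_\theta(S_i),\qquad
R^\star=\inf_{\theta\in\Theta}R(\theta).
\]
We write $\B_r(a)$ for the closed Euclidean ball of radius $r$ about $a$, and $\mathbb V_d$ for the volume of the unit ball of $\R^d$.

\subsection{Gibbs Posterior and Bayesian Contextual Policy}
For a prior $\rho_0$ and $\lambda>0$, the Gibbs posterior is
\[
\rho_n(\mathrm d\theta)=\frac{e^{-\lambda nR_n(\theta)}\rho_0(\mathrm d\theta)}{\int_\Theta e^{-\lambda nR_n}\,\mathrm d\rho_0}.
\]
Any probability measure $\rho$ on $\Theta$ gives a mixture $m(x;\rho)=\int m(x;\theta)\,\rho(\mathrm d\theta)$. The Bayesian contextual policy $\pi_\rho(x)$ minimizes $V(\cdot,m(x;\rho))$. Its risk, and the best such risk, are
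\[
\mathcal R(\rho)=\E_\P[c(\pi_\rho(X);Y)],\qquad \mathcal R^\star=\inf_\rho\mathcal R(\rho).
\]

\section{Theoretical Analysis}\label{sec:3}

\subsection{Posterior Concentration}\label{sec:31}
The hypotheses are Assumptions~1--4 of \citet{XAF}.

\begin{assumption}[I.I.D. Bounded Loss]\label{A1}
The observations $S_1,\dots,S_n$ are independent with law $\P$, and $c$ takes values in $[0,1]$.
\end{assumption}

\begin{assumption}[Regularity]\label{A2}
The set $\Theta$ is compact, and $R$ has a minimizer $\theta^\star$ at distance $r_0>0$ from $\partial\Theta$. The prior has a Lebesgue density that is at least $l_0>0$ on $\Theta$.
\end{assumption}

\begin{assumption}[Model Complexity]\label{A3}
For some $\dF\ge1$ and $\AF\ge e$, the class $\{\ell_\theta:\theta\in\Theta\}$ can be covered by at most $(\AF/r)^{\dF}$ balls of radius $r$ in $L_2(\Q)$, for all $r\in(0,1]$ and all laws $\Q$ on $\mathcal X\times\mathcal Y$.
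\end{assumption}

\begin{assumption}[Local Risk Stability]\label{A4}
For some $\bar r>0$, we have $R(\theta)-R^\star\le\psi(\norm{\theta-\theta^\star})$ on $\Theta\cap\B_{\bar r}(\theta^\star)$, where $\psi:[0,\bar r]\to\R_+$ is nondecreasing and $\psi(r)\to0$ as $r\downarrow0$.
\end{assumption}

\begin{theorem}[Posterior Concentration]\label{thm:1}
Let Assumptions~\ref{A1}--\ref{A4} hold, and let $\varepsilon>0$ and $\eta\in(0,1)$. Choose any $s_\varepsilon\in(0,\bar r]$ with $\psi(s_\varepsilon)\le\varepsilon/6$, and set
\[
r_\varepsilon=\min\{r_0/2,s_\varepsilon\},\qquad
B_\varepsilon=\{\theta\in\Theta:R(\theta)-R^\star\ge\varepsilon\}.
\]
If
\begin{equation}\label{eq:n}
n\ge\frac{576}{\varepsilon^2}\Bigl(\dF\log(12\AF)+\log\frac1\eta\Bigr),
\end{equation}
then with probability at least $1-\eta$, for all $\lambda>0$,
\begin{equation}\label{eq:conc}
\rho_n(B_\varepsilon)\le\frac{\exp(-\lambda n\varepsilon/2)}{l_0\mathbb V_d\,r_\varepsilon^d}.
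\end{equation}
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:1}]
See Section~\ref{ec:thm1} of the e-companion.
\end{proof}

This is Theorem~1 of \citet{XAF}, with the values $C_0=576$ and $C_1=12$ for their unspecified universal constants.

The idea is to measure the fluctuation of the symmetrized process on a ball by an exponential moment, with the exponent divided by the radius. Cover the ball by balls of half the radius, and use Cauchy--Schwarz to separate the change of center from the fluctuation within a small ball. Cauchy--Schwarz doubles the exponent, which is exactly the normalization that a ball of half the radius calls for. The same quantity therefore reappears under a square root. A polynomial weight in the radius pays for the number of balls, and the inequality closes. Iterating it would recover a chaining bound with the weights $2^{-k}$ of \citet{GS}. Taking a supremum over balls makes the iteration unnecessary.

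\begin{remark}[Strength of the Statement]\label{rem:erm}
Take functions $g_1,\dots,g_M:\mathcal X\to[0,1]$ that obey the covering bound of Assumption~\ref{A3}. Let $\mathcal Y=\mathcal Z=\Theta=[0,1]$, $c(z;y)=|z-y|$, and $Y\equiv0$, with the uniform prior. Split $\Theta$ into $M$ equal intervals, and on the $k$th let $m(x;\theta)$ be the point mass at $g_k(x)$. All four assumptions hold. If a minimizer of the empirical mean has excess mean at least $\varepsilon$, then $\rho_n(B_\varepsilon)\ge1/M$ for every $\lambda$, which violates \eqref{eq:conc} once $\lambda$ is large. Thus any proof of Theorem~\ref{thm:1} also shows that \eqref{eq:n} suffices for empirical risk minimization, with no dependence on $M$ and no factor $\log(1/\varepsilon)$.
\end{remark}

\subsection{Out-of-Sample Guarantees}\label{sec:32}
The second theorem uses Assumption~6 of \citet{XAF}.

\begin{assumption}[Lipschitz Cost in Uncertainty]\label{A5}
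For every $z\in\mathcal Z$, the map $y\mapsto c(z;y)$ is $L_y$-Lipschitz.
\end{assumption}

Define their misspecification term $\mathcal E(\rho)=2L_y\,\E[\W_1(\P_{Y\mid X},m(X;\rho))]$.

\begin{theorem}[Deterministic Excess Risk]\label{thm:2}
Let $c$ take values in $[0,1]$ and satisfy Assumption~\ref{A5}. For all probability measures $\rho$ and $\nu$ on $\Theta$,
\begin{equation}\label{eq:det}
\mathcal R(\rho)\le\mathcal E(\rho)+\min\bigl\{\mathcal R^\star,\ \E_\nu[R(\theta)]\bigr\}.
\end{equation}
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:2}]
See Section~\ref{ec:thm2} of the e-companion.
\end{proof}

Let $\rho^\star$ minimize $\mathcal R$, and put $\Gamma^\star=\E_{\rho^\star}[R(\theta)]-\mathcal R^\star$. Theorem~2 of \citet{XAF} asserts that, with probability at least $1-2\eta$,
\[
\mathcal R(\rho_n)-\mathcal R^\star\le\mathcal E(\rho_n)+\Gamma^\star
+\frac{\mathbb D_{\mathrm{KL}}(\rho^\star\,\|\,\rho_0)+\log(1/\eta)}{\lambda n}
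+\frac\lambda8+\sqrt{\frac{\log(1/\eta)}{2n}}.
\]
The last three terms are nonnegative. Taking $\rho=\rho_n$ and $\nu=\rho^\star$ in \eqref{eq:det} proves the inequality for every dataset, even with these terms deleted. The other entry of the minimum shows that $\Gamma^\star$ can be deleted as well.

The Wasserstein comparison behind \eqref{eq:det} is standard, and it is also the first step of the original proof. There it is averaged over $\theta\sim\rho_n$, after which probabilistic tools are needed to pass from $\rho_n$ to $\rho^\star$. Since the comparison holds for every $\theta$, it can be averaged over $\rho^\star$ directly.

\section{Concluding Remarks}\label{sec:4}
Both theorems of Bayesian contextual optimization have short proofs from first principles. Posterior concentration rests on one self-improving inequality for an exponential moment. That step uses only boundedness and polynomial covering numbers, so it gives the logarithm-free deviation bound for other such loss classes too. The excess risk bound needs no probability at all. It holds equally for every posterior, so a guarantee of this form that singles out the Gibbs posterior would have to control $\mathcal E(\rho_n)$.

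\clearpage
\appendix
\renewcommand{\thesection}{EC.\arabic{section}}
\numberwithin{equation}{section}
\begin{center}\Large\bfseries E-Companion to\\ From Chaining to Absorption\end{center}

\section{Omitted Proofs}

\subsection{Supplementary Lemma}

\begin{lemma}[Absorption]\label{lem:1}
Let $A,v\ge1$, and let $T$ be a nonempty subset of the unit ball of $\R^n$ that can be covered by at most $(A/r)^v$ balls of radius $r$, for every $r\in(0,1]$. If $\sigma$ is uniform on $\{-1,1\}^n$, then for every $s\in\R$,
\[
\E\sup_{t\in T}e^{s\ip{\sigma}{t}}\le(4A)^{2v}e^{2s^2}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:1}]
With the convention $\sup\emptyset=0$, define
\[
H(a,r)=\E\sup_{t\in T\cap\B_r(a)}e^{s\ip{\sigma}{t-a}/r},
\qquad
K=\sup_{a\in\R^n,\ 0<r\le1}r^{2v}H(a,r).
\]
Since $\norm\sigma=\sqrt n$, we have $K\le e^{|s|\sqrt n}<\infty$.

Fix $a$ and $r$, and cover $T\cap\B_r(a)$ by at most $(2A/r)^v$ balls $\B_{r/2}(b_j)$. We may take $b_j\in\B_r(a)$, because projecting a point onto $\B_r(a)$ does not increase its distance to any point of that ball. Then $u_j=(b_j-a)/r$ has norm at most $1$, so $\E e^{2s\ip{\sigma}{u_j}}=\prod_i\cosh(2su_{j,i})\le e^{2s^2}$. By Cauchy--Schwarz,
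\begin{align*}
H(a,r)
&\le\sum_j\E\Bigl[e^{s\ip{\sigma}{u_j}}\sup_{t\in T\cap\B_{r/2}(b_j)}e^{s\ip{\sigma}{t-b_j}/r}\Bigr]\\
&\le\sum_j e^{s^2}\sqrt{H(b_j,r/2)}
\ \le\ \Bigl(\frac{2A}r\Bigr)^{v}e^{s^2}\Bigl(\frac2r\Bigr)^{v}\sqrt K.
\end{align*}
Multiplying by $r^{2v}$ and taking the supremum gives $K\le(4A)^ve^{s^2}\sqrt K$. Hence $H(0,1)\le K\le(4A)^{2v}e^{2s^2}$.
\end{proof}

\subsection{Omitted Proof in Section~\ref{sec:31}}\label{ec:thm1}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
For functions of $\theta$, let $\norm{\cdot}_\infty$ be the norm of $L_\infty(\rho_0)$, and put $Z=\norm{R_n-R}_\infty$. This norm is a limit of $L_p(\rho_0)$ norms, so all the random variables below are measurable.

Let $S_1',\dots,S_n'$ be an independent copy of the sample, with empirical risk $R_n'$, and define
\[
t_\theta=n^{-1/2}\bigl(\ell_\theta(S_i)-\ell_\theta(S_i')\bigr)_{i=1}^n,
\qquad T=\{t_\theta:\theta\in\Theta\}.
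\]
By Assumption~\ref{A1}, $T$ lies in the unit ball. If $\Q$ is the empirical law of all $2n$ points, every function $h$ satisfies $n^{-1}\sum_i(h(S_i)-h(S_i'))^2\le4\norm h_{L_2(\Q)}^2$. Thus an $(r/2)$-cover of the loss class in $L_2(\Q)$ gives an $r$-cover of $T$. By Assumption~\ref{A3}, Lemma~\ref{lem:1} applies to $T$ with $A=2\AF$ and $v=\dF$. For $s>0$,
\[
\E e^{s\sqrt nZ}
\le\E e^{s\sqrt n\norm{R_n-R_n'}_\infty}
=\E\,\E_\sigma e^{s\norm{\ip{\sigma}{t_\theta}}_\infty}
\le2(8\AF)^{2\dF}e^{2s^2}.
\]
The first step is Jensen's inequality, as $R=\E R_n'$. The second holds because exchanging $S_i$ and $S_i'$ whenever $\sigma_i=-1$ preserves the joint law of the samples. The third is the lemma at $s$ and at $-s$, with both samples fixed. Markov's inequality with $s=\varepsilon\sqrt n/24$ now gives
\[
\Pr(Z>\varepsilon/6)\le2(8\AF)^{2\dF}e^{-n\varepsilon^2/288}
\le2(2/3)^{2\dF}\eta^2\le\eta,
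\]
where we used \eqref{eq:n} and $\dF\ge1$.

We finish by comparing posterior weights, as in \citet{XAF}. By Assumptions~\ref{A2} and~\ref{A4}, the ball $U=\B_{r_\varepsilon}(\theta^\star)$ lies in $\Theta$, has prior mass at least $l_0\mathbb V_dr_\varepsilon^d$, and satisfies $R\le R^\star+\varepsilon/6$ throughout. Suppose $Z\le\varepsilon/6$. Then, $\rho_0$-almost everywhere, $R_n\le R^\star+\varepsilon/3$ on $U$ and $R_n\ge R^\star+5\varepsilon/6$ on $B_\varepsilon$. Therefore, for every $\lambda>0$,
\[
\rho_n(B_\varepsilon)
\le\frac{\int_{B_\varepsilon}e^{-\lambda nR_n}\,\mathrm d\rho_0}{\int_Ue^{-\lambda nR_n}\,\mathrm d\rho_0}
\le\frac{e^{-\lambda n(R^\star+5\varepsilon/6)}}{\rho_0(U)\,e^{-\lambda n(R^\star+\varepsilon/3)}}
\le\frac{e^{-\lambda n\varepsilon/2}}{l_0\mathbb V_d\,r_\varepsilon^d}.\qedhere
\]
\end{proof}

\subsection{Omitted Proof in Section~\ref{sec:32}}\label{ec:thm2}

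\begin{proof}[Proof of Theorem~\ref{thm:2}]
Fix $x$, and write $P=\P_{Y\mid X=x}$, $Q=m(x;\rho)$, and $w=L_y\W_1(P,Q)$. For any coupling $(Y,Y')$ of $P$ and $Q$, Assumption~\ref{A5} gives $|V(z,P)-V(z,Q)|\le L_y\E\norm{Y-Y'}$. Taking the infimum over couplings bounds this difference by $w$, for every $z$. Since $\pi_\rho(x)$ minimizes $V(\cdot,Q)$, every measurable policy $\pi$ satisfies
\[
V(\pi_\rho(x),P)\le V(\pi_\rho(x),Q)+w\le V(\pi(x),Q)+w\le V(\pi(x),P)+2w.
\]
Integrating over $x$ yields $\mathcal R(\rho)\le\E_\P[c(\pi(X);Y)]+\mathcal E(\rho)$. Taking $\pi=\pi_{\rho'}$ and the infimum over $\rho'$ gives the bound with $\mathcal R^\star$. Taking $\pi=\pi_\theta$ and averaging over $\theta\sim\nu$ gives the bound with $\E_\nu[R(\theta)]$.
\end{proof}

\end{document}
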